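# Sharp Identification of the Valuation Distribution in Sequential Auctions with Unknown Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what complete records of a bidder's play reveal about her valuation distribution in a sequential auction. The bidder has one persistent private value, independent of her rivals' information, and her payoff is linear in that value with known coefficients. The auction rules, the order of the objects, the horizon and the rivals' strategies are unrestricted. If her expected regret is at most $\varepsilon$, the sharp identified set is given by a single inequality that is convex in the quantile function. If she best responds and the distribution is continuous with interval support, it is point identified exactly when no strategy is optimal for two different values. The quantile function is then the slope of one observable curve against another. The main tool is a dynamic rearrangement inequality, built on a recursion that averages distribution functions at the bidder's moves and quantile functions at all other moves. The two curves are Lipschitz in the law of the record, with a constant independent of the horizon.

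## 1 Introduction

Used cars, wine and collectibles are often sold one after another to buyers who stay in the market until they win. A buyer who lets an object go may not want it, or may be waiting for a better one. Her bids also inform rivals whom she will meet again. Equilibrium behavior can therefore be random, history dependent and non-monotone in value, and the analyst rarely knows which equilibrium generated the data. How much information about valuations does this ignorance cost?

Kim, Kim, and Pal (2026, hereafter KKP) approach the question by extending the incomplete model of Haile and Tamer (2003) to sequential English auctions. Their upper bounds on values require a last auction, or an object that is better than the bidder's continuation opportunities. Their sharp set, based on Chesher and Rosen (2017), involves uncountably many inequalities and is not implemented.

We show that, with complete records and a bidder who best responds, ignorance of the equilibrium costs nothing. We keep KKP's preferences, with a persistent, scalar, independent private value that multiplies known object qualities. We assume that the data contain everything the bidder does and sees. In place of KKP's behavioral restrictions, we bound her expected regret. Objects may come in any order, there need not be a last auction, and rivals may enter, collude or behave irrationally.

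There are three contributions. The first is a dynamic rearrangement inequality (Theorem 1). Many assignments of strategies to values reproduce the observed paths of play. One of them maximizes the bidder's expected payoff for every valuation distribution $F$ at once, and a backward recursion computes it. It follows that the sharp identified set under any bound on expected regret is described by one explicit inequality (Theorem 2).

The second is an exact answer for best-responding bidders whose distribution is continuous with interval support (Theorem 3). Applying the recursion to allocations and to payments gives two observable curves $Q^q$ and $Q^p$. The distribution is point identified if and only if $Q^q$ is strictly increasing, and then

$$F^{-1}(u)=\frac{dQ^p(u)}{dQ^q(u)}. \tag{1}$$

Otherwise, all that is lost is the shape of $F$ inside intervals of values that share an optimal strategy. The identified set would not shrink if the analyst were told the strategy used at every quantile and the market's response to every possible move. The scalar value cannot in general be replaced by a vector (Proposition 2).

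The third is statistical. Errors do not compound along the recursion: each curve is Lipschitz in Hellinger distance, with a constant that does not depend on the number of auctions or moves (Theorem 4). When the number of possible records is finite, this gives finite-sample confidence bands that are valid in every equilibrium.

Our assumptions and KKP's are not nested. They leave beliefs unrestricted and need only a few bids per auction. We measure regret against the market's actual behavior and need the whole record, including decisions not to bid.

The closest earlier work is Larsen and Zhang (2018). Building on the envelope logic of Myerson (1981), they recover values in general trading games as slopes of a convex menu of expected allocations and payments. The slope in (1) is their idea, and for first-price auctions it goes back to Guerre, Perrigne, and Vuong (2000). Their point identification uses the agent's observed action, and they give bounds when actions are imperfectly observed. In a sequential auction the relevant action is a complete contingent plan, of which the data show a single path. Our contribution is to recover the distribution of menu choices from those paths. Related bounds appear in Kline's work on monotone equilibria and, for bargaining, in Freyberger and Larsen (2025).

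Other results for dynamic auctions use values that are redrawn each period (Jofre-Bonet and Pesendorfer, 2003), a large market (Backus and Lewis, 2025), or a specified equilibrium (Kong, 2021). Lamy (2010) shows that the last-price arguments of Brendstrup and Paarsch (2006) and Brendstrup (2007) fail. Regret as an identifying restriction follows Nekipelov, Syrgkanis, and Tardos (2015). The complementary problem, in which the agent's information is unobserved, is studied by de Oliveira and Lamba (2025).

Mathematically, Theorem 1 solves a transport problem with a non-anticipation constraint, in the spirit of Backhoff et al. (2017). Each step of the recursion is familiar on its own. Mixing distributions appears in distributional dynamic programming (Bellemare, Dabney, and Munos, 2017) and in the decomposition of tail risk (Pflug and Pichler, 2016). Averaging quantile functions gives the Wasserstein barycenter (Agueh and Carlier, 2011). To our knowledge, their alternation and the resulting inequalities are new.

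Section 2 sets out the model, Section 3 treats identification, Section 4 treats estimation and inference, and Section 5 concludes. Appendix A contains the proofs.

## 2 The Sequential Auction Model

We follow one bidder. Her *record* is a sequence $H=(A_1,A_2,\dots)$ of moves in standard Borel spaces, and $H_t=(A_1,\dots,A_t)$. Even moves are hers: a bid of any size, a pass or an exit. Odd moves belong to the *market*. They contain everything she learns, such as object characteristics, arrivals, rival bids and sales.

Dummy moves accommodate finite horizons and other orders of play. A price clock is represented by its ticks. When moves are simultaneous, hers is listed first.

Her private value $\theta$ has distribution $F^0$ on $\Theta=[\underline\theta,\bar\theta]$, where $0\le\underline\theta<\bar\theta<\infty$. Her payoff is

$$\theta\,q(H)-p(H),$$

where the allocation $q$ and the payment $p$ are known bounded measurable functions. With unit demand and discount factor $\delta\in(0,1]$, winning an object of quality $\phi_k$ in auction $k$ at price $b_k$ gives $q=\delta^{k-1}\phi_k$ and $p=\delta^{k-1}b_k$. Never winning gives $q=p=0$. We normalize $q$ and $p$ to lie in $[0,1]$.

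A *strategy* gives a distribution over legal moves at each of her histories. The legal moves do not depend on $\theta$, but the strategy she chooses may depend on it in any measurable way.

**Assumption 1.** Whatever her strategy, each market move $A_t$ is drawn from a kernel $\pi_t(\cdot\mid H_{t-1})$ that does not depend on her value or her private randomization.

This holds if her private variables are independent of everyone else's, she affects others only through recorded moves, and she observes only recorded information. The likelihood of a record then factors into one term involving her private variables and another involving all other hidden variables. The assumption excludes auction characteristics that bidders see and the analyst does not.

A *structure* consists of a value distribution, a strategy for each value, and market kernels as in Assumption 1. The analyst observes the law $P$ of $H$. We write $E_t$ for expectation given $H_t$.

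Let $V(a)$ be the supremum of the expected payoffs available to a bidder with value $a$. It may depend on moves that never occur in the data, so we also define an observable benchmark. Let $\mathcal W$ be the set of bounded functions $w(H)\ge0$ with $Ew=1$ and $E_tw=E_{t-1}w$ for every odd $t$. Such a weight changes the frequencies of her moves and leaves the market's responses alone. Define

$$U(a)=\sup_{w\in\mathcal W}E\big[w\,(aq-p)\big],\qquad a\in\Theta. \tag{2}$$

Both $U$ and $V$ are convex and Lipschitz, and $U$ is determined by $P$. With finitely many possible records, $U$ is computed by ordinary backward induction over the observed moves.

**Lemma 1.** *In any structure, $U\le V$. Moreover, with $x(\theta)=E[q\mid\theta]$ and $m(\theta)=E[p\mid\theta]$, almost surely*

$$a\,x(\theta)-m(\theta)\le U(a)\quad\text{for all }a\in\Theta .$$

**Assumption 2.** For a given $\varepsilon\ge0$, $\;E[\theta q-p]\ge E[U(\theta)]-\varepsilon$.

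The bidder *best responds* if $\theta x(\theta)-m(\theta)=V(\theta)$ almost surely. She does so in every Bayes–Nash equilibrium, and Lemma 1 then gives Assumption 2 with $\varepsilon=0$. A positive $\varepsilon$ allows any mistakes or mistaken beliefs whose average cost is at most $\varepsilon$.

The *sharp identified set* $\mathcal F_\varepsilon$ consists of the value distributions of all structures that generate $P$ and satisfy Assumption 2.

## 3 Identification of the Valuation Distribution

### 3.1 A Two-Auction Example

We start with an example in unnormalized units. Let $\Theta=[0,4]$, $\phi_1=1$ and $\phi_2=3$, so that KKP's descending-quality condition fails. The bidder can win the first object at price 1. If she waits, rival bidding sets the price of the second at 4 or 9, with equal probability. In the data, one quarter of bidders buy the first object. Of those who wait, two thirds buy when the price is 4 and one third buy when it is 9.

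No bidder is seen facing both prices. But the price is independent of her value, so we can match the two groups by rank. On successive thirds of those who wait, the allocation quantiles are $(0,3,3)$ at the low price and $(0,0,3)$ at the high price. Their average is $(0,1.5,3)$.

Those who buy early and those who wait are different populations, so we mix their distributions. Doing the same for payments gives, on successive quarters,

$$Q^q=(0,\,1,\,1.5,\,3),\qquad Q^p=(0,\,1,\,2,\,6.5).$$

The ratios of increments are 1, 2 and 3. These are the kinks of $U(a)=\max\{0,\,a-1,\,1.5a-2,\,3a-6.5\}$. A continuous $F$ is consistent with optimal play exactly when $F(1)=1/4$, $F(2)=1/2$ and $F(3)=3/4$. Behavior in the first auction is not monotone, since both the lowest and the highest values wait.

### 3.2 Nested Quantiles and a Rearrangement Inequality

Let $y(H)\in[0,1]$ be any outcome. We attach to each history $H_t$ a distribution on $[0,1]$, with distribution function $G_t$ and left-continuous quantile function $Q_t$, by requiring

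$$\begin{aligned}
Q_{t-1}&=E_{t-1}Q_t &&\text{if } t \text{ is a market move},\\
G_{t-1}&=E_{t-1}G_t &&\text{if } t \text{ is the bidder's move},
\end{aligned} \tag{3}$$

together with

$$E\|Q_t-y\|_1\to0. \tag{4}$$

Norms are taken on $(0,1)$, and in (4) the number $y$ is read as a constant function. With a finite horizon, one starts from a point mass at the realized outcome and works backward.

**Lemma 2 (Nested quantiles).** *For every law $P$ and outcome $y$, conditions (3)–(4) have an almost surely unique solution. Its initial value $Q^y\equiv Q_0$ satisfies $\|Q^y-Q^{y'}\|_1\le E|y-y'|$.*

We call $Q^y$ the *nested quantile function* of $y$. It depends only on $P$ and on who makes each move.

**Theorem 1 (Dynamic rearrangement).** *Let $P$ be generated by a structure with market kernels $\pi$.*

*(a) Every structure that generates $P$ and has value distribution $F$ satisfies*

$$E[\theta q]\le\int_0^1F^{-1}(u)\,Q^q(u)\,du. \tag{5}$$

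*(b) There is a family of strategies, indexed by a uniform rank $R$, that generates $P$ against $\pi$ and satisfies $E[q\mid R]=Q^q(R)$. For every $F$, setting $\theta=F^{-1}(R)$ therefore gives equality in (5).*

The classical rearrangement inequality would use the ordinary quantile function of $q$ in (5). That would assign the luckiest paths to the highest values, which is infeasible because a bidder cannot choose the market's moves. Recursion (3) allows exactly the sorting that her own moves can achieve.

### 3.3 Sharp Bounds

The data fix the expected payment, and Theorem 1 gives the largest expected gross value. Together they give the smallest regret compatible with $F$:

$$\mathcal R(F)=\int_0^1\Big\{U\big(F^{-1}(u)\big)-F^{-1}(u)\,Q^q(u)\Big\}\,du+E[p].$$

Let $U^*(x)=\max_{a\in\Theta}\{ax-U(a)\}$ and $\varepsilon_0=E[p]-\int_0^1U^*(Q^q(u))\,du$.

**Theorem 2 (Sharp bounds).** *Under Assumption 1, for every $\varepsilon\ge0$,*

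$$\mathcal F_\varepsilon=\{F\text{ on }\Theta:\ \mathcal R(F)\le\varepsilon\}. \tag{6}$$

*The functional $\mathcal R$ is convex in $F^{-1}$, and its minimum is $\varepsilon_0\ge0$. If $U(a)-\kappa a^2/2$ is convex for some $\kappa>0$, the minimizer $F_*$ is unique and every $F\in\mathcal F_\varepsilon$ satisfies*

$$\|F^{-1}-F_*^{-1}\|_2\le\sqrt{2(\varepsilon-\varepsilon_0)/\kappa}.$$

The theorem allows atoms, mixed strategies and infinite horizons. It also gives a complete specification test: the data are consistent with Assumptions 1 and 2 if and only if $\varepsilon_0\le\varepsilon$.

Several of KKP's counterfactuals are linear in $F^{-1}$, including expected order statistics, winner rents and the waiting discount. By (6), the sharp bounds on each solve a convex program over quantile functions with one constraint from the data.

**Remark 1.** Sharpness in (6) refers to the law of one bidder's record. Suppose that all moves are public and made one at a time, so that the bidders share a record, and that their private variables are independent. The construction in Theorem 1(b) can then be run for all of them with independent ranks. Each move updates only the mover's private variables, so these remain independent given the record, and $P$ is reproduced. The joint sharp set is therefore the product of the individual sets, or their intersection if the distribution is common.

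### 3.4 Point Identification

Call a maximal open interval of $\Theta$ on which $V$ is affine a *pool*. One example is the range of values too low ever to meet a reserve price. Write $\vartheta=(F^0)^{-1}$.

**Theorem 3 (Identification in every equilibrium).** *Suppose that Assumption 1 holds, the bidder best responds, and $F^0$ is continuous and strictly increasing on $\Theta$. Then $U=V$, so the pools are identified, and the following statements hold.*

*(a) Almost surely, $x(\theta)=Q^q(F^0(\theta))$ and $m(\theta)=Q^p(F^0(\theta))$. For all $0<u<v<1$,*

$$\vartheta(u)\,[Q^q(v)-Q^q(u)]\le Q^p(v)-Q^p(u)\le\vartheta(v)\,[Q^q(v)-Q^q(u)]. \tag{7}$$

*(b) A continuous $F$ on $\Theta$ belongs to $\mathcal F_0$ if and only if $F=F^0$ outside the pools. For every $F\in\mathcal F_0$ and almost every $u$, the strategy actually used by value $\vartheta(u)$ is also a best response for value $F^{-1}(u)$.*

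*(c) The following are equivalent: $\mathcal F_0=\{F^0\}$; there are no pools; $Q^q$ is strictly increasing; no strategy is optimal for two different values. In that case*

$$\vartheta(v)=\lim_{u\uparrow v}\frac{Q^p(v)-Q^p(u)}{Q^q(v)-Q^q(u)},\qquad 0<v<1 .$$

Part (a) recovers the expected allocation and payment of each quantile, even if no individual record reveals the bidder's quantile.

Part (b) explains why knowledge of the equilibrium adds nothing. Every $F\in\mathcal F_0$ arises from the true strategies by relabeling values. With private values, relabeling leaves the rivals' incentives unchanged, so a Bayes–Nash equilibrium remains one.

Part (c) includes the first-price inversion of Guerre, Perrigne, and Vuong (2000). With $N$ symmetric bidders and bid quantile function $\beta$, we have $Q^q(u)=u^{N-1}$ and $Q^p(u)=\beta(u)u^{N-1}$. Hence $\vartheta(u)=\beta(u)+u\beta'(u)/(N-1)$.

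The criterion in (c) is observable. By (3), it holds overall whenever it holds conditionally on a set of initial market conditions with positive probability. The next result gives primitive conditions in two settings.

**Proposition 1 (Sequential English auctions).** *Maintain the assumptions of Theorem 3. Let bidders have unit demand and i.i.d. values, and let the qualities $\phi_k>0$ be fixed.*

*(a) Let the number of auctions be finite or infinite, with $\delta^{k-1}\phi_k$ strictly decreasing, as for identical objects with $\delta<1$. Let arrival dates and deadlines be exogenous and independent of values, with the bidder and at least one rival present at the first auction. If each auction is won by the highest value present, then $F^0$ is point identified.*

*(b) Let there be $K$ auctions, $N>K$ bidders and any order of qualities. Bidders may stop bidding at any time, and a winner pays her last bid. Consider a symmetric equilibrium in which the last object always sells and every bidder left without an object satisfies $\theta\phi_K\le b_K+\Delta$, where $\Delta$ is the bid increment. Then every $F\in\mathcal F_0$ satisfies $|F^{-1}-\vartheta|\le\Delta/\phi_K$ almost everywhere.*

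The inequality assumed in (b) is KKP's terminal-period restriction. Neither part requires solving for the bidding strategies.

### 3.5 Robustness and Limits

- **Multi-unit demand.** The allocation $q$ may be any known bounded function of the bundle won and the dates of purchase. This covers declining marginal values and synergies that scale with $\theta$. Known bidding costs can be included in $p$.

- **Limited sophistication.** The bidder might be expected to do only as well as a few simple rules. Equation (6) remains sharp if $U$ is replaced, in both Assumption 2 and $\mathcal R$, by the supremum over any nonempty subset of $\mathcal W$.

- **Unknown parameters.** If $q$ and $p$ depend on a parameter $\gamma$, such as the discount factor, the joint sharp set is $\{(\gamma,F):\mathcal R_\gamma(F)\le\varepsilon\}$. We do not claim that $\gamma$ is point identified.

The scalar value is essential. Suppose instead that a type is a vector in $\mathbb R^d$ listing the values of $d$ bundles. A bounded set of types on one line fits our model after reparametrization. For every other set with at least four types, distinct optimal strategies do not guarantee identification.

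**Proposition 2 (Necessity of a scalar value).** *Take four distinct valuation vectors that do not all lie on one line. There is a decision problem satisfying Assumption 1 in which each has a unique optimal strategy, these four strategies differ, and two different distributions on the vectors generate the same law of the record.*

This parallels the characterization of single crossing over lotteries by Kartik, Lee, and Rappoport (2024).

## 4 Estimation and Inference

The recursion can have thousands of steps, each using an estimated conditional distribution. Its total error nevertheless depends only on the overall error in the law of the record. Let $\chi^2(P'\|P)=E_P[(dP'/dP-1)^2]$ and $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Theorem 4 (Stability).** *For any outcome $y\in[0,1]$ and any two laws of the record,*

$$\|Q^y_P-Q^y_{P'}\|_1\le\frac{2}{\sqrt3}\,d_H(P,P').$$

*If $P'\ll P$, then also $\|Q^y_P-Q^y_{P'}\|_1\le\sqrt{\chi^2(P'\|P)/3}$.*

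Given a fitted law $\hat P$, let $\hat Q^q$ and $\hat Q^p$ be its nested quantile functions. For the empirical law they are computed by averaging and sorting along the sample tree. For $0<h<1/2$ and $u\in[h,1-h]$, define

$$J^y(u)=\int_u^{u+h}Q^y-\int_{u-h}^uQ^y,$$

and define $\hat J^y$ likewise. Let $\hat\vartheta(u)$ be the smallest minimizer of $|\hat J^p(u)-a\hat J^q(u)|$ over $a\in\Theta$. Set $\hat\vartheta=\underline\theta$ outside $[h,1-h]$.

**Proposition 3 (Confidence bands and error bounds).** *Maintain the assumptions of Theorem 3. Let $\eta>0$, and consider the event that $\|\hat Q^y-Q^y\|_1\le\eta$ for both $y=q$ and $y=p$.*

*(a) On this event, simultaneously for all $h$ and $u$,*

$$\vartheta(u+h)\ge\frac{\hat J^p(u)-\eta}{\hat J^q(u)+\eta},\qquad \vartheta(u-h)\le\frac{\hat J^p(u)+\eta}{\hat J^q(u)-\eta},$$

*where the second inequality requires $\hat J^q(u)>\eta$.*

*(b) If $\kappa>0$ and $J^q\ge\kappa h^2$ on $[h,1-h]$, then on this event*

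$$\|\hat\vartheta-\vartheta\|_1\le4\bar\theta h+\frac{4(1+\bar\theta)\eta}{\kappa h}.$$

*(c) The event occurs whenever $d_H(\hat P,P)\le\sqrt3\,\eta/2$. If there are at most $M\ge2$ possible records and $\hat P$ is the empirical law of $T$ independent records, it has probability at least $1-\alpha$ for $\eta=\sqrt{(M-1)/(3\alpha T)}$.*

The bands remain valid when there are pools. If $Q^q$ has slope at least $\kappa$, choosing $h$ of order $\sqrt\eta$ gives an error of order $\sqrt\eta$. Long records have a very large $M$, so in practice they call for a lower-dimensional model of observed moves. Theorem 4 transfers that model's Hellinger rate to the two curves.

## 5 Conclusion

With a scalar independent private value and complete records, a sequential auction reduces to a static choice from a menu of expected allocations and payments. Nested quantiles recover the distribution of optimal choices from paths of play. They also give the sharp identified set when play is only approximately optimal. The argument never uses the auction rules, so it applies to bargaining and other dynamic trading games that satisfy the same assumptions. Unobserved auction heterogeneity and incomplete records, such as the top-three-bid data in KKP's Korean application, remain outside the analysis.

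## References

Agueh, M., and G. Carlier (2011). Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis* 43.

Backhoff, J., M. Beiglböck, Y. Lin, and A. Zalashko (2017). Causal transport in discrete time and applications. *SIAM Journal on Optimization* 27.

Backus, M., and G. Lewis (2025). Dynamic demand estimation in auction markets. *Review of Economic Studies* 92.

Bellemare, M., W. Dabney, and R. Munos (2017). A distributional perspective on reinforcement learning. *Proceedings of ICML*.

Brendstrup, B. (2007). Non-parametric estimation of sequential English auctions. *Journal of Econometrics* 141.

Brendstrup, B., and H. Paarsch (2006). Identification and estimation in sequential, asymmetric, English auctions. *Journal of Econometrics* 134.

Chesher, A., and A. Rosen (2017). Generalized instrumental variable models. *Econometrica* 85.

de Oliveira, H., and R. Lamba (2025). Rationalizing dynamic choices. arXiv:2504.05251.

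Freyberger, J., and B. Larsen (2025). How well does bargaining work in consumer markets? A robust bounds approach. *Econometrica* 93.

Guerre, E., I. Perrigne, and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. *Econometrica* 68.

Haile, P., and E. Tamer (2003). Inference with an incomplete model of English auctions. *Journal of Political Economy* 111.

Hardy, G., J. Littlewood, and G. Pólya (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Jofre-Bonet, M., and M. Pesendorfer (2003). Estimation of a dynamic auction game. *Econometrica* 71.

Kartik, N., S. Lee, and D. Rappoport (2024). Single-crossing differences in convex environments. *Review of Economic Studies* 91.

Kim, D., K. Kim, and P. Pal (2026). Partial identification of the valuation distribution in sequential English auctions. arXiv:2605.14400.

Kline, B. Identification of incomplete information allocation-transfer games in monotone equilibrium. Working paper.

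Kong, Y. (2021). Sequential auctions with synergy and affiliation across auctions. *Journal of Political Economy* 129.

Lamy, L. (2010). Identification and estimation of sequential English auctions. PSE Working Paper 2010-16.

Larsen, B., and A. L. Zhang (2018). A mechanism design approach to identification and estimation. NBER Working Paper 24837.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

Nekipelov, D., V. Syrgkanis, and É. Tardos (2015). Econometrics for learning agents. *Proceedings of ACM EC*.

Pflug, G., and A. Pichler (2016). Time-consistent decisions and temporal decomposition of coherent risk functionals. *Mathematics of Operations Research* 41.

## Appendix A: Technical Proofs

Conditional expectations of $Q_t$ and $G_t$ are taken with regular conditional distributions, so they are again quantile and distribution functions. We use two standard facts. First, for two distributions on $[0,1]$,

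$$\|Q-Q'\|_1=\|G-G'\|_1, \tag{A1}$$

since both sides are the area between the graphs. Second, bounded random variables $X$ and $Y$ with quantile functions $Q_X$ and $Q_Y$ satisfy the rearrangement inequality (Hardy, Littlewood, and Pólya, 1952)

$$E[XY]\le\int_0^1Q_X(u)\,Q_Y(u)\,du. \tag{A2}$$

**Proof of Lemma 1.** Let $w\in\mathcal W$ and $w_t=E_tw$. At each of her moves, let the bidder draw from the observed conditional law of $A_t$ given $H_{t-1}$, reweighted by $w_t/w_{t-1}$. Histories with $w_{t-1}=0$ are almost surely not reached. Since $w_t=w_{t-1}$ at market moves, induction shows that $H_t$ has density $w_t$ relative to its observed law. The record therefore has law $w\,dP$, and its moves are almost surely legal. Hence $U\le V$.

Let $B$ be a Borel set with $\Pr(\theta\in B)>0$, and put $w=\Pr(\theta\in B\mid H)/\Pr(\theta\in B)$. By Assumption 1, a market move does not change the conditional law of $\theta$, so $w\in\mathcal W$. Thus

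$$E[a\,x(\theta)-m(\theta)\mid\theta\in B]=E[w(aq-p)]\le U(a).$$

As $B$ is arbitrary, the claim holds almost surely for each $a$. A countable dense set of values of $a$ and continuity complete the proof. ∎

**Proof of Lemma 2.** If two adapted processes satisfy (3), then $\|Q_t-Q'_t\|_1$ is a submartingale. At market moves this is Jensen's inequality. At the bidder's moves it is Jensen's inequality for $G_t-G'_t$, combined with (A1). If the processes also satisfy (4) for outcomes $y$ and $y'$, letting the date tend to infinity gives

$$E\|Q_t-Q'_t\|_1\le E|y-y'|\quad\text{for every }t .$$

This proves uniqueness and the stated inequality.

For existence, fix $n$. Let $Q^n_t$ be the constant function $E_ny$ for all $t\ge n$, and define $Q^n_t$ by (3) for $t<n$. This process satisfies (3) at every date and (4) for the outcome $E_ny$. Therefore

$$\sup_tE\|Q^n_t-Q^{n'}_t\|_1\le E|E_ny-E_{n'}y|,$$

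which tends to zero as $n,n'\to\infty$ by martingale convergence. Quantile functions form a closed subset of $L^1(0,1)$, so there is a limit process $Q_t$. By (A1), both equations in (3) pass to the limit. Finally, $E\|Q_n-Q^n_n\|_1\le E|y-E_ny|$, so $E\|Q_n-y\|_1\le2E|y-E_ny|\to0$. ∎

**Proof of Theorem 1.** Let $(Q_t,G_t)$ solve (3)–(4) for $y=q$. Let $\tilde R$ be uniform on $(0,1)$ and independent of the record.

*Part (a).* Let $\zeta_t$ be the conditional quantile function of $\theta$ given $H_t$, and put $S_t=\int_0^1\zeta_t(u)Q_t(u)\,du$.

At a market move, Assumption 1 gives $\zeta_t=\zeta_{t-1}$. Hence $E_{t-1}S_t=S_{t-1}$ by (3).

At the bidder's move, condition on $H_{t-1}$. By iterated expectations, $\zeta_t(\tilde R)$ has quantile function $\zeta_{t-1}$. By (3), $Q_t(\tilde R)$ has distribution function $E_{t-1}G_t=G_{t-1}$. Inequality (A2) gives

$$E_{t-1}S_t=E_{t-1}\big[\zeta_t(\tilde R)\,Q_t(\tilde R)\big]\le S_{t-1}.$$

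Thus $ES_t\le S_0$, and $S_0$ is the right side of (5). Moreover, $|S_t-q\,E_t\theta|\le\bar\theta\|Q_t-q\|_1$. By (4) and martingale convergence, $ES_t\to E\big[q\,E[\theta\mid H]\big]=E[\theta q]$.

*Part (b).* The bidder privately keeps a running rank $R_t$, starting at $R_0=R$. At a market move, $A_t$ is drawn from $\pi_t$ and $R_t=R_{t-1}$.

For her own move $t$, let $\Lambda_t(\cdot\mid H_{t-1},s)$ be a regular conditional distribution of $(A_t,\tilde R)$ given $H_{t-1}$ and $Q_t(\tilde R)=s$, computed under $P$ with $\tilde R$ independent. She draws

$$(A_t,R_t)\sim\Lambda_t\big(\cdot\mid H_{t-1},\,Q_{t-1}(R_{t-1})\big).$$

We claim that, for each $t$, $H_t$ has its observed law and $R_t$ is uniform and independent of $H_t$. This holds at $t=0$. It is preserved at market moves because $\pi_t$ is a version of the observed conditional law.

At her own move, the induction hypothesis and (3) show that $(H_{t-1},Q_{t-1}(R_{t-1}))$ has the same law as $(H_{t-1},Q_t(\tilde R))$ under $P$. By the definition of $\Lambda_t$,

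$$\big(H_{t-1},\,Q_{t-1}(R_{t-1}),\,A_t,\,R_t\big)\overset{d}{=}\big(H_{t-1},\,Q_t(\tilde R),\,A_t,\,\tilde R\big). \tag{A3}$$

This proves the claim. The constructed record therefore has law $P$, and its moves are almost surely legal.

Put $X_t=Q_t(R_t)$. On the right of (A3), the second coordinate is $Q_t$ evaluated at the last one. The same relation must hold on the left, so $X_t=X_{t-1}$ almost surely at her own moves. At market moves, (3) gives

$$E[X_t\mid H_{t-1},R_0,\dots,R_{t-1}]=X_{t-1}.$$

Hence $X_t$ is a martingale. Since $R_t$ is uniform and independent of $H_t$,

$$E|X_t-q|\le E\|Q_t-E_tq\|_1+E|E_tq-q|\to0 .$$

It follows that $E[q\mid R]=X_0=Q^q(R)$.

Finally, set $\theta=F^{-1}(R)$. The conditional laws of her moves given $(\theta,H_{t-1})$ define a strategy for each value. These strategies reproduce the joint law of $(\theta,H)$ against $\pi$, and $E[\theta q]=E[F^{-1}(R)\,Q^q(R)]$. ∎

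**Proof of Theorem 2.** In a structure that generates $P$ and has value distribution $F$, expected regret equals $\int U\,dF+E[p]-E[\theta q]$. By Theorem 1, this is at least $\mathcal R(F)$, and some structure attains $\mathcal R(F)$. This proves (6). Lemma 1, applied to that structure with $a=\theta$, gives $\mathcal R(F)\ge0$. Convexity of $\mathcal R$ follows from convexity of $U$.

Let $D(a,x)=U(a)+U^*(x)-ax\ge0$. Then

$$\mathcal R(F)=\varepsilon_0+\int_0^1D\big(F^{-1}(u),Q^q(u)\big)\,du. \tag{A4}$$

The smallest maximizer $a^*(x)$ of $ax-U(a)$ is nondecreasing in $x$. Thus $a^*\circ Q^q$ agrees almost everywhere with a quantile function $F_*^{-1}$, and $\mathcal R(F_*)=\varepsilon_0$. Under the strong convexity assumption, $D(a,x)\ge\frac\kappa2(a-a^*(x))^2$. Substituting this into (A4) gives the remaining claims. ∎

**Proof of Theorem 3.** By Lemma 1 and best response, almost surely

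$$V(\theta)=\theta x(\theta)-m(\theta)\le U(\theta)\le V(\theta).$$

Continuity of $U$ and $V$ and full support give $U=V$ on $\Theta$.

*Part (a).* Since regret is zero, $\mathcal R(F^0)=0$. By (A4), $\varepsilon_0=0$ and $D(\vartheta(u),Q^q(u))=0$ for almost every $u$. That is, $Q^q(u)$ is a subgradient of $U$ at $\vartheta(u)$. By Lemma 1 and zero regret, $x(\theta)$ is almost surely a subgradient of $U$ at $\theta$ as well. A convex function is differentiable outside a countable set, and $F^0$ has no atoms. Therefore

$$x(\theta)=U'(\theta)=Q^q(F^0(\theta))\quad\text{a.s.} \tag{A5}$$

This argument used only Assumption 1, an atomless value distribution and zero regret relative to $U$.

To treat payments, fix $\lambda\in(0,1)$ and define

$$y_\lambda=\lambda q+(1-\lambda)p,\qquad\psi(a)=\frac{a}{\lambda+(1-\lambda)a},\qquad c(a)=\frac{\lambda+(1-\lambda)a}{\lambda}>0 .$$

Then $aq-p=c(a)\,[\psi(a)y_\lambda-p]$. Consider the model with value $\psi(\theta)$, allocation $y_\lambda$ and payment $p$. Its benchmark (2) at $\psi(a)$ is $U(a)/c(a)$, so the same behavior has zero regret. Because $\psi$ is continuous and strictly increasing, $\psi(\theta)$ is atomless and has the same rank as $\theta$. Applying (A5) to this model gives

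$$\lambda x(\theta)+(1-\lambda)m(\theta)=Q^{y_\lambda}(F^0(\theta))\quad\text{a.s.}$$

By Lemma 2, $\|Q^{y_\lambda}-Q^p\|_1\le\lambda$. Letting $\lambda\downarrow0$ yields $m(\theta)=Q^p(F^0(\theta))$ almost surely.

Hence, for almost every $u$, the line $\ell_u(a)=aQ^q(u)-Q^p(u)$ is the expected payoff that value $a$ gets from the strategy of value $\vartheta(u)$. It lies below $U$ and is tangent to it at $\vartheta(u)$. The inequalities $\ell_v(\vartheta(u))\le\ell_u(\vartheta(u))$ and $\ell_u(\vartheta(v))\le\ell_v(\vartheta(v))$ give (7) for $u<v$ in a set of full measure. Left continuity extends (7) to all $u<v$.

*Part (b).* By (A4), $F\in\mathcal F_0$ if and only if $\ell_u$ also touches $U$ at $F^{-1}(u)$ for almost every $u$. Since $U=V$, this proves the best-response claim. Because $\ell_u$ is the tangent at $\vartheta(u)$, the condition is equivalent to

$$U\text{ is affine between }\vartheta(u)\text{ and }F^{-1}(u)\text{ for almost every }u. \tag{A6}$$

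Let $F$ be continuous. If $F(a)\ne F^0(a)$, then $a$ lies strictly between $\vartheta(u)$ and $F^{-1}(u)$ for every $u$ strictly between $F(a)$ and $F^0(a)$. So (A6) forces $a$ to lie in a pool.

Conversely, suppose that $F=F^0$ outside the pools. At any point strictly between $\vartheta(u)$ and $F^{-1}(u)$, one distribution function is at least $u$ and the other is below $u$. Every such point therefore lies in a pool. Pools are disjoint open intervals, so these points all lie in the same pool, and (A6) holds.

*Part (c).* Without pools, (A6) gives $F=F^0$. If there is a pool, part (b) allows $F^0$ to be altered inside it.

By (A5), $Q^q=U'\circ\vartheta$ almost everywhere. Since $\vartheta$ is continuous and strictly increasing, the monotone function $Q^q$ has a flat interval exactly when there is a pool.

A strategy's expected payoff is affine in the value and lies below the convex function $V$. If the strategy is optimal at two values, $V$ is therefore affine between them. Conversely, for almost every $u$ with $\vartheta(u)$ in a pool, $\ell_u=V$ on that whole pool, so one strategy is optimal throughout it.

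The formula for $\vartheta$ follows from (7) and continuity of $\vartheta$. ∎

**Proof of Proposition 1.** *Part (a).* Fix the rivals' values and all arrival dates and deadlines. Until the bidder wins, the set of remaining rivals does not depend on her value. Raising her value from $a$ to $a'$ therefore weakly advances her win and weakly raises $q$. It strictly raises $q$ when the highest rival value in the first auction lies in $(a,a')$, which has positive probability. Thus $x$ is strictly increasing. By (A5) there are no pools, and Theorem 3(c) applies.

*Part (b).* By (A6), it suffices to rule out a pool $(a,a')$ with $a'-a>\Delta/\phi_K$. With positive probability, all $N$ values lie in $(a+\Delta/\phi_K,\,a')$. Someone is left without an object, so $b_K>a\phi_K$ on this event. By symmetry, a set of the bidder's values in the pool with positive probability use strategies that sometimes win the last object at a price above $a\phi_K$. By the proof of Theorem 3(c), almost all of these strategies are also optimal for value $a$.

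Take one such strategy. Modify it so that she stops bidding as soon as it calls for a last-auction bid above $a\phi_K$. When this happens, the modified strategy gives value $a$ a nonnegative payoff. The original gives a nonpositive payoff that is negative with positive probability. This contradicts optimality for value $a$. ∎

**Proof of Proposition 2.** Choose an affine function $f$ that is negative at two of the vectors, $v^1$ and $v^2$, and positive at the others, $v^3$ and $v^4$. The line $L$ through $v^1,v^2$ differs from the line $L'$ through $v^3,v^4$. Pick a point strictly between $v^1$ and $v^2$ that is not on $L'$, and a point strictly between $v^3$ and $v^4$ that is not on $L$.

The line through these two points contains none of the four vectors. Choose an affine function $g$ that vanishes on this line and at none of the vectors. Then $g$ has opposite signs within each pair, so $(f,g)$ takes all four sign patterns.

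A small positive multiple of any affine function is the payoff difference between two offers, each consisting of a payment and a lottery over bundles (including the empty bundle). Let the market present the pair of offers for $f$ or the pair for $g$, with equal probability. The four types have distinct, unique optimal strategies.

Equal weights on the patterns $(+,+)$ and $(-,-)$ make each choice a fair coin. So do equal weights on $(+,-)$ and $(-,+)$. The two distributions generate the same law of the record. ∎

**Proof of Theorem 4.** For any distribution on $[0,1]$,

$$\Psi\equiv\int_0^1(Q(u)-u)^2\,du=\int_0^1(G(s)-s)^2\,ds. \tag{A7}$$

Indeed, $Q(u)\le s$ if and only if $u\le G(s)$. By Fubini's theorem, both sides equal the integral of $2|s-u|$ over the region between the graph of $Q$ and the diagonal.

Suppose first that $P'\ll P$ and that $\rho=dP'/dP$ is square integrable. Put $\rho_t=E_t\rho$, where unmarked expectations are under $P$. Let $(Q_t,G_t)$ and $(Q'_t,G'_t)$ solve (3)–(4) under $P$ and $P'$, and put $d_t=\|Q_t-Q'_t\|_1$. Let $\Psi_t$ be the value of (A7) at $Q_t$.

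For step $t$, write $(\xi_{t-1},\xi_t)$ for $(Q_{t-1},Q_t)$ if the market moves and for $(G_{t-1},G_t)$ if the bidder moves. Use the same convention for primed objects, and let $e_t=\xi_t-\xi_{t-1}$. In either case $E_{t-1}e_t=0$, so the appropriate side of (A7) gives

$$E\|e_t\|_2^2=E\Psi_t-E\Psi_{t-1}.$$

By (4), $E\Psi_t\to E\int_0^1(y-u)^2\,du\le1/3$. Hence

$$\sum_tE\|e_t\|_2^2\le\frac13. \tag{A8}$$

Bayes' rule and (3) give

$$\rho_{t-1}\xi'_{t-1}=E_{t-1}[\rho_t\xi'_t],\qquad\rho_{t-1}\xi_{t-1}=E_{t-1}[\rho_t\xi_t]-E_{t-1}[(\rho_t-\rho_{t-1})e_t].$$

Subtract these equations, take $L^1$ norms and use (A1) to obtain

$$E[\rho_{t-1}d_{t-1}]\le E[\rho_td_t]+E\big[\,|\rho_t-\rho_{t-1}|\,\|e_t\|_2\big].$$

Martingale increments are orthogonal, so $\sum_tE(\rho_t-\rho_{t-1})^2=\chi^2(P'\|P)$. Summing over $t\le n$ and applying the Cauchy–Schwarz inequality with (A8) yields

$$d_0\le E_{P'}[d_n]+\sqrt{\chi^2(P'\|P)/3}.$$

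The bounded variables $\|Q_n-y\|_1$ and $\|Q'_n-y\|_1$ tend to zero in $P'$-probability, by (4) and $P'\ll P$. Thus $E_{P'}[d_n]\to0$, which proves the second inequality of the theorem.

For arbitrary laws, let $\bar P=(P+P')/2$. Then

$$\chi^2(P\|\bar P)=\chi^2(P'\|\bar P)=\frac12\int\frac{(dP-dP')^2}{dP+dP'}\le d_H^2(P,P').$$

Apply the inequality just proved to $(\bar P,P)$ and to $(\bar P,P')$, and use the triangle inequality. ∎

**Proof of Proposition 3.** Apply (7) to the pair $(s,s+h)$ and integrate over $s\in(u-h,u)$. This gives

$$\vartheta(u-h)\,J^q(u)\le J^p(u)\le\vartheta(u+h)\,J^q(u). \tag{A9}$$

Part (a) follows from (A9), $\vartheta\ge0$ and $|\hat J^y-J^y|\le\eta$.

For part (b), let $r=J^p/J^q$, which lies in $[\vartheta(u-h),\vartheta(u+h)]$ by (A9). Let $e=|\hat J^p-J^p|+\bar\theta\,|\hat J^q-J^q|$. By the definition of $\hat\vartheta$,

$$J^q\,|\hat\vartheta-r|\le|\hat J^p-\hat\vartheta\hat J^q|+e\le|\hat J^p-r\hat J^q|+e\le2e .$$

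Fubini's theorem gives $\int_h^{1-h}e\le2h(1+\bar\theta)\eta$, so $\int_h^{1-h}|\hat\vartheta-r|\le4(1+\bar\theta)\eta/(\kappa h)$. Also,

$$\int_h^{1-h}|r-\vartheta|\le\int_h^{1-h}[\vartheta(u+h)-\vartheta(u-h)]\,du\le2\bar\theta h .$$

The two end intervals contribute at most a further $2\bar\theta h$.

The first claim in part (c) is Theorem 4. For the second, the empirical law satisfies $\hat P\ll P$ and $E\chi^2(\hat P\|P)\le(M-1)/T$. By Markov's inequality, $\chi^2(\hat P\|P)\le3\eta^2$ with probability at least $1-\alpha$. Theorem 4 then bounds both errors by $\eta$. ∎
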